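# Packing, Partitioning, and Covering Symresacks of Arbitrary Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained symresack is the convex hull of the vectors in $\{0,1\}^n$ that are lexicographically at least as large as their image under a permutation and that obey a cardinality constraint on each of its cycles. For cardinality bound 1, Hojny described the packing and partitioning variants for monotone permutations, and the covering variant for monotone and ordered permutations. We remove these restrictions on the permutation. With bound 1, every packing or partitioning symresack is described by at most $2n$ constraints with coefficients $0,\pm1$. Every covering symresack, and every mixture of the three types, is described by an explicit family of inequalities that can be separated with $\mathcal O(n)$ arithmetic operations. For arbitrary cardinality bounds, we reduce the cubic bounds on optimization time and extension complexity to $\mathcal O(n^2\log n)$.

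## 1. Introduction

A branch-and-bound solver that ignores the symmetries of a binary program may explore many equivalent subproblems. A common remedy is to admit only solutions $x$ that are lexicographically not smaller than their image under a symmetry $\gamma$. The convex hull of these binary vectors is the *symresack* of Hojny and Pfetsch [6]. For $\gamma=(1,2)(3,4)\cdots$ it is the *orbisack*, whose facets were determined by Kaibel and Loos [8].

Stronger inequalities become available when other constraints of the program are taken into account, as in the packing and partitioning orbitopes of Kaibel and Pfetsch [9]. Hojny [5] carried this idea over to symresacks by imposing a cardinality constraint on each cycle of $\gamma$. He showed that the resulting polytopes admit linear optimization in cubic time and extended formulations of cubic size.

For right-hand side 1, he also found complete linear descriptions in two situations. In the packing and partitioning case, $\gamma$ has to be *monotone*: each cycle contains exactly one $i$ with $\gamma(i)<i$. In the covering case, $\gamma$ must in addition be *ordered*: each cycle is supported on an interval. Dropping monotonicity is proposed as an open direction in [5, Section 7]. Later work treats propagation of lexicographic constraints [3] and lifted cover inequalities of orbisacks [7]. To our knowledge, the results of [5] have remained the best ones for constrained symresacks.

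**Contribution and Outline.** We improve both the complexity bounds and the linear descriptions of [5]. The last two rows of the table concern cardinality bound 1.

| | Hojny [5] | this paper |
|---|---|---|
| optimization | $\mathcal O(n^3)$ (Thm. 5) | $\mathcal O(n^2\log n)$ |
| extension complexity | $\mathcal O(n^3)$ (Thm. 6) | $\mathcal O(n^2\log n)$ |
| packing/partitioning description | monotone $\gamma$ (Thms. 15, 18) | every $\gamma$ |
| covering description | monotone and ordered $\gamma$ (Thm. 25) | every $\gamma$ |

After fixing notation (Section 2), we prove the complexity bounds (Section 3). They drop to $\mathcal O(n\log n)$ if the cardinality bounds are constant. We then give a linear size description of all packing and partitioning symresacks and determine the facets of the former (Section 4). Finally, we describe all covering symresacks and separate over them in linear time, even if the type of constraint varies between cycles (Section 5). Running times count arithmetic operations and comparisons throughout.

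## 2. Constrained Symresacks and Critical Indices

Let $\gamma$ be a permutation of $[n]=\{1,\dots,n\}$ with cycle supports $Z_1,\dots,Z_q$, acting by $\gamma(x)_i=x_{\gamma^{-1}(i)}$. We write $\succeq$ for the lexicographic order, $x(S)=\sum_{i\in S}x_i$, and $t^+=\max\{t,0\}$. The characteristic vector of $S$ is $\chi(S)$, and $\chi(i)=\chi(\{i\})$. If $x$ is constant on a set $F$, then $x_F$ denotes its value there.

A fixed point of $\gamma$ never affects the comparison of $x$ and $\gamma(x)$, so its coordinate splits off as a Cartesian factor. We therefore assume that $\gamma$ has no fixed points.

**Definition 1.** For $\ell\in[q]$, let $k_\ell\in\{0,\dots,|Z_\ell|\}$ and ${\sim_\ell}\in\{\le,=,\ge\}$. A vector $x\in\{0,1\}^n$ is *feasible* if $x\succeq\gamma(x)$ and $x(Z_\ell)\sim_\ell k_\ell$ for all $\ell$. The *constrained symresack* $\mathrm P_\gamma^{\sim k}$ is the convex hull of the feasible vectors.

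If $k=\mathbb 1$ and all relations agree, we obtain the *packing*, *partitioning*, and *covering symresacks* $\mathrm P^\le_\gamma$, $\mathrm P^=_\gamma$, and $\mathrm P^\ge_\gamma$.

The *critical index* of a binary vector $x\succeq\gamma(x)$ is the first position in which $x$ and $\gamma(x)$ differ, or $n+1$ if there is none. We recall the classification by critical indices from [6], see also [5, Property 4].

For $c\in[n+1]$, let $\mathcal F^c$ be the partition of $[n]$ into the components of the graph with edges $\{i,\gamma^{-1}(i)\}$, $i<c$. Let $\mathcal F^c_\ell$ consist of its members inside $Z_\ell$. Put
$$C=[n]\setminus\{\max Z_\ell:\ell\in[q]\},\qquad C^+=C\cup\{n+1\}.$$
For $c\in C$, let $U_c$ and $W_c$ be the members of $\mathcal F^c$ containing $c$ and $\gamma^{-1}(c)$, respectively, and let $B_c=U_c\cup W_c$. The singletons and the sets $B_c$ are called *blocks*.

**Lemma 2.**

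1. *If $c\in C$, then $U_c\ne W_c$, and $\mathcal F^{c+1}$ arises from $\mathcal F^c$ by merging these two sets. If $c\in[n]\setminus C$, then $\mathcal F^{c+1}=\mathcal F^c$. The sequence of merges can be computed in $\mathcal O(n)$ time.*
2. *A binary vector $x$ agrees with $\gamma(x)$ before position $c$ if and only if it is constant on every member of $\mathcal F^c$. For $c\in C$, such a vector has critical index $c$ if and only if $x_{U_c}=1$ and $x_{W_c}=0$. All critical indices lie in $C^+$.*

*Proof.* The edges indexed by $Z_\ell$ form a cycle, with two parallel edges if $|Z_\ell|=2$. The ends of edge $c\in Z_\ell$ are therefore connected by earlier edges exactly when $c=\max Z_\ell$. Every merge joins two paths at their ends, so it takes constant time if each path is recorded at its end nodes. The second part follows from $\gamma(x)_i=x_{\gamma^{-1}(i)}$. □

Consequently, the feasible vectors with critical index $c\in C^+$ form a product
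$$V^c=V^c_1\times\dots\times V^c_q. \tag{1}$$
Here $V^c_\ell\subseteq\{0,1\}^{Z_\ell}$ consists of the vectors that satisfy the $\ell$-th cardinality constraint, are constant on the members of $\mathcal F^c_\ell$, and, if $c\in Z_\ell$, equal 1 on $U_c$ and 0 on $W_c$.

## 3. Optimization Complexity and Extended Formulations

The algorithm of [5] solves new knapsack problems for each critical index. By Lemma 2, consecutive problems differ in only a few items, so they can share most of their work. We use the standard technique of storing lifetimes in a segment tree; see [2] for this data structure and Eppstein [4] for related work on dynamic subset sums. Let
$$\kappa=1+\max_{\ell\in[q]}\min\{k_\ell,\,|Z_\ell|-k_\ell\}.$$

The *stages* of cycle $\ell$ are the singletons $\{c\}$ with $c\in C\cap Z_\ell$ and the maximal nonempty runs of the ordered set $C^+$ that avoid $Z_\ell$. There are at most $2|Z_\ell|-1$ stages. Both $\mathcal F^c_\ell$ and $V^c_\ell$ depend only on the stage $J$ containing $c$, and we write $V^J_\ell$ for the latter.

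**Lemma 3.** *Let $m=|Z_\ell|$. In $\mathcal O(m\kappa\log m)$ time, one can construct an acyclic network of size $\mathcal O(m\kappa\log m)$ with one source and a sink $t_J$ for every stage $J$. Each arc $e$ carries a set $F(e)\subseteq Z_\ell$ that is a block or empty, and*
$$V^J_\ell=\Big\{\sum_{e\in\pi}\chi(F(e)) : \pi\text{ is a path from the source to }t_J\Big\}.$$

*Proof.* An *item* is a pair $(F,\Theta)$ of a block and a set $\Theta\subseteq\{0,1\}$ of permitted values. Each of the $2m-1$ blocks $F\subseteq Z_\ell$ belongs to the current partition during an interval of stages. If $F=U_c$ or $F=W_c$, the last of these stages is $\{c\}$, and there we declare $(F,\{1\})$ or $(F,\{0\})$, respectively, *active*. In all other stages of the interval, $(F,\{0,1\})$ is active. This gives $\mathcal O(m)$ items, each active during an interval. The vectors in $V^J_\ell$ are the choices of permitted values for the items active in $J$ that satisfy the cardinality constraint.

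Take a balanced binary tree whose leaves are the stages in their natural order. Store each item at the roots of the maximal subtrees in all of whose leaves it is active. There are at most two such roots per level, and they can be found in $\mathcal O(\log m)$ time. The path from the root to leaf $J$ meets every item active in $J$ exactly once and meets no other item. Replace each node by a directed path with one arc per stored item. The result is a rooted tree $T$ of size $\mathcal O(m\log m)$.

Let $\theta^*=1$ if $k_\ell\le m/2$, and $\theta^*=0$ otherwise. The number of entries equal to $\theta^*$, truncated at $\kappa$, determines whether the cardinality constraint holds. The network has nodes $(u,h)$ for $u\in T$ and $h\in\{0,\dots,\kappa\}$, and its source is $(\text{root},0)$. Its arcs are as follows.

- A tree arc $uu'$ without an item gives arcs $(u,h)\to(u',h)$ carrying $\varnothing$.
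- A tree arc $uu'$ with item $(F,\Theta)$ gives an arc $(u,h)\to(u',h')$ for each $h$ and each $\theta\in\Theta$. Here $h'=\min\{\kappa,h+|F|\}$ if $\theta=\theta^*$, and $h'=h$ otherwise. The arc carries $F$ if $\theta=1$ and $\varnothing$ otherwise.
- If $u$ is the leaf of $T$ for stage $J$, there is an arc $(u,h)\to t_J$ carrying $\varnothing$ whenever $h$ signals that the constraint holds.

Paths to $t_J$ correspond exactly to the choices described in the first paragraph. □

**Theorem 4.** *A linear function can be maximized over $\mathrm P^{\sim k}_\gamma$ in $\mathcal O(n\kappa\log n)$ time.*

*Proof.* Given an objective $w$, compute $w(F)$ for all blocks along the merges. One longest path computation per network yields the maximum of $w$ over $V^J_\ell$ for all stages $J$, with value $-\infty$ if the set is empty. By (1), the maximum over $V^c$ is a sum of $q$ such values.

As $c$ runs through $C^+$, a summand changes only when its cycle enters a new stage. This happens $\mathcal O(n)$ times in total. Maintaining the sum of the finite terms and the number of infinite ones, we find the best $c$ or detect infeasibility. The corresponding paths give an optimal vector. □

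The next proof combines disjunctive programming [1] with the flow formulation of dynamic programs [10], as does [5, Theorem 6]. The saving comes from using one network per cycle for all critical indices.

**Theorem 5.** *The polytope $\mathrm P^{\sim k}_\gamma$ has an extended formulation with $\mathcal O(n\kappa\log n)$ inequalities.*

*Proof.* Take $y\in\mathbb R_+^{C^+}$ with $y(C^+)=1$. In the network of each cycle, take a nonnegative flow $f$ that sends $y(J)$ units from the source to $t_J$ for every stage $J$. Project to $x=\sum_e f_e\,\chi(F(e))$, summing over all networks.

Every feasible vector is such a projection. Conversely, path decomposition writes the restriction of $x$ to $Z_\ell$ as $\sum_{J:\,y(J)>0}y(J)\,u^J_\ell$ with $u^J_\ell\in\operatorname{conv}V^J_\ell$. For $y_c>0$, let $u^c$ combine the vectors $u^J_\ell$ of the stages containing $c$. Then $u^c\in\operatorname{conv}V^c$ by (1), and $x=\sum_c y_cu^c$. □

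With $\hat k=\max_\ell k_\ell$ and $\check k=\min_\ell k_\ell$, the bounds of [5] for $\le$, $=$, and $\ge$ are $\mathcal O(n^2\hat k)$, $\mathcal O(n^2\min\{\hat k,n-\check k\})$, and $\mathcal O(n^2(n-\check k))$. Since $\kappa\le 1+\min\{\hat k,n-\check k\}$, each of them improves by a factor $\Omega(n/\log n)$ whenever this minimum is positive.

## 4. Packing and Partitioning Symresacks

From now on, $k=\mathbb 1$. Let $\mathcal A=\{i:\gamma(i)>i\}$ and $\mathcal D=\{j:\gamma(j)<j\}$ be the sets of ascent and descent points. For $j\in\mathcal D\cap Z_\ell$, define
$$N_j=\{i\in\mathcal A\setminus Z_\ell: i<\gamma(j)\},\qquad D_j=\{h\in\mathcal D\cap Z_\ell: N_h\subseteq N_j\}.$$
The following is a reformulation of [5, Lemma 11].

**Lemma 6.** *A binary vector $x$ with at most one 1-entry per cycle satisfies $x\succeq\gamma(x)$ if and only if $x(N_j)\ge1$ for every $j\in\mathcal D$ with $x_j=1$.*

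*Proof.* We may assume that the support $S$ of $x$ is nonempty. It is disjoint from $\gamma(S)$, so $x\succeq\gamma(x)$ means $\min S<\min\gamma(S)$. In this case, $\min S$ is an ascent point and lies in $N_j$ for every $j\in S\cap\mathcal D$. Conversely, let $j\in S$ minimize $\gamma(j)$. Either $j<\gamma(j)$, or $S$ meets $N_j$. In both cases, $\min S<\gamma(j)$. □

The integer formulation of [5] bounds one descent variable at a time. To reach the convex hull, we bound several at once and discard the ascent points of their own cycle:
$$x(D_j)\le x(N_j),\qquad j\in\mathcal D. \tag{2}$$
For monotone $\gamma$, these are the ordering constraints of [5].

**Example 7.** For $\gamma=(1,7,5,3)(2,8,6,4)$, the formulation of [5] has fractional vertices [5, Remark 16]. Here (2) reads
$$x_3\le0,\qquad x_3+x_5+x_7\le x_2,\qquad x_4+x_6+x_8\le x_1.$$

**Theorem 8.** *For every permutation $\gamma$ without fixed points, $\mathrm P^\le_\gamma$ is completely described by (2), $x\ge0$, and $x(Z_\ell)\le1$ for $\ell\in[q]$. Replacing the last constraints by equations gives $\mathrm P^=_\gamma$.*

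Every cycle contains an ascent point, so these are at most $2n$ constraints.

*Proof.* Since $\mathrm P^=_\gamma$ is a face of $\mathrm P^\le_\gamma$, it suffices to treat the latter. For a feasible vector, $x(D_j)\le1$. If $x_h=1$ for some $h\in D_j$, then $x(N_j)\ge x(N_h)\ge1$. Thus (2) is valid.

Now let $x$ satisfy the system. We encode a convex combination by subsets of $[0,1)$, in the manner of Zuckerberg [11]. All subsets are finite unions of half-open intervals, and $\lambda$ denotes length. We construct sets $S_i$ with $\lambda(S_i)=x_i$ such that the sets within each cycle are pairwise disjoint and
$$S_j\subseteq\bigcup_{i\in N_j}S_i\qquad\text{for all }j\in\mathcal D.$$
Then $\chi(\{i:t\in S_i\})$ is feasible for every $t\in[0,1)$ by Lemma 6, and averaging over $t$ gives $x$.

For $i\in\mathcal A$, start with
$$S'_i=[0,1)\cap\big[\,x(\mathcal A\cap[i-1]),\ x(\mathcal A\cap[i])\,\big).$$
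These sets are pairwise disjoint, and $\lambda(S'_i)\le x_i$. For $j\in\mathcal D\cap Z_\ell$, put $T_j=\bigcup_{i\in N_j}S'_i$. We claim that $\lambda(T_j)\ge x(D_j)$. If $x(\mathcal A\cap[\gamma(j)-1])\le1$, then $\lambda(T_j)=x(N_j)$, and (2) applies. Otherwise, the sets $S'_i$ with $i<\gamma(j)$ cover $[0,1)$, and the packing constraint gives
$$\lambda(T_j)\ge1-x(\mathcal A\cap Z_\ell)\ge x(D_j).$$

Process the descent points $j$ of $Z_\ell$ by increasing $\gamma(j)$. Those preceding $j$ belong to $D_j\setminus\{j\}$. By the claim, we can choose $S_j\subseteq T_j$ of length $x_j$ and disjoint from their sets. It is also disjoint from $S'_i$ for $i\in\mathcal A\cap Z_\ell$, because $N_j\cap Z_\ell=\varnothing$. Finally, $x(Z_\ell)\le1$ leaves enough room to enlarge each of these $S'_i$ to a set $S_i$ of length $x_i$ while preserving disjointness within the cycle. □

We can also extend the facet characterization [5, Theorem 19] to all permutations. Let $\mathcal D_0=\{j\in\mathcal D:N_j=\varnothing\}$.

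**Theorem 9.** *The affine hull of $\mathrm P^\le_\gamma$ is given by $x_j=0$, $j\in\mathcal D_0$. Its facets are exactly those defined by*

- *$x(Z_\ell)\le1$ for $\ell\in[q]$,*
- *Inequality (2) for $j\in\mathcal D\setminus\mathcal D_0$, and*
- *$x_i\ge0$ for those $i\notin\mathcal D_0$ for which no set $N_j$ equals $\{i\}$.*

*Proof.* See Appendix A. □

## 5. Covering Symresacks

Under covering constraints, a large block can take either value, and the inequalities have to follow the merges of Lemma 2. We treat $\mathrm P^{\sim\mathbb 1}_\gamma$ for arbitrary relations. Cycle $\ell$ is a *covering cycle* if $\sim_\ell$ is $\ge$, and a *packing cycle* otherwise. Let $M^c_\ell$ be the union of the non-singleton members of $\mathcal F^c_\ell$.

Our construction is modeled on the lifting method of Kaibel and Loos [8], who obtained the inequalities of orbisacks from a piecewise affine lifting. In their setting, each variable takes part in one relevant comparison and there are no cardinality constraints.

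**Definition 10.** Let $c\in[n+1]$. A *$c$-labeling* $\Lambda$ assigns $\{0,1\}$ to every singleton and a nonempty set
$$\Lambda(B_d)\subseteq\Lambda(U_d)\cap\Lambda(W_d)$$
to every block $B_d$ with $d\in C$, $d<c$. It determines affine functions of $x$ as follows. Start with $\sigma_1=1$, $\alpha_{\{i\}}=x_i$, and $\beta_{\{i\}}=1-x_i$. For $d=1,\dots,c-1$, put $\sigma_{d+1}=\sigma_d$ if $d\notin C$. If $d\in C$, put
$$\alpha_{B_d}=\begin{cases}\sigma_d-\beta_{W_d},&1\in\Lambda(B_d),\\0,&\text{otherwise,}\end{cases}\qquad \beta_{B_d}=\begin{cases}\sigma_d-\alpha_{U_d},&0\in\Lambda(B_d),\\0,&\text{otherwise,}\end{cases}$$
and $\sigma_{d+1}=\alpha_{B_d}+\beta_{B_d}$. The *labeling inequalities* of $\Lambda$ are
$$\sigma_c\le\alpha_{U_c}+\beta_{W_c}\quad\text{if }c\in C,\ 0\in\Lambda(U_c),\text{ and }1\in\Lambda(W_c), \tag{3a}$$
$$\sigma_c\le\sum_{F\in\mathcal F^c_\ell}\alpha_F\quad\text{for covering cycles }\ell\text{ with }0\in\Lambda(F)\text{ for all }F\in\mathcal F^c_\ell, \tag{3b}$$
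$$\sigma_c\le1-x(M^c_\ell)\quad\text{for packing cycles }\ell. \tag{3c}$$

**Example 11.** The permutation $\gamma=(1,4,2,5)(3,6)$ is neither monotone nor ordered. Let both cycles be covering cycles. We have $B_1=\{1,5\}$, $B_2=\{2,4\}$, $B_3=\{3,6\}$, $U_4=B_2$, and $W_4=B_1$. Label $B_1,\dots,B_4$ by $\{0,1\},\{0,1\},\{1\},\{0\}$. Then
$$\sigma_2=1-x_1+x_5,\qquad\alpha_{B_2}=x_4+x_5-x_1,\qquad\sigma_3=1-2x_1-x_2+x_4+2x_5.$$
Moreover, $\sigma_4=\sigma_3-1+x_6$, $\sigma_5=\sigma_4-\alpha_{B_2}$, and $\alpha_{B_4}=0$. For $c=5$ and the first cycle, (3b) becomes $x_5+x_6\le x_1+x_2$. This inequality depends on the covering constraints, since it cuts off the $\gamma$-invariant vector $\chi(\{3,6\})$.

**Lemma 12.** *All labeling inequalities are valid for $\mathrm P^{\sim\mathbb 1}_\gamma$.*

*Proof.* Fix a $c$-labeling and evaluate its functions at a feasible vector $x$. Put $\mu_F=\min\{0,\alpha_F,\beta_F\}$ if $\Lambda(F)=\{0,1\}$, and $\mu_F=0$ otherwise. Then
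$$\mu_F\le0,\qquad \mu_F\le\alpha_F\ \text{ if }0\in\Lambda(F),\qquad\mu_F\le\beta_F\ \text{ if }1\in\Lambda(F). \tag{4}$$
We show by induction that every $d\le c$ has one of two properties:

- **(A)** $\sigma_d=1$, and $x$ is constant on every $F\in\mathcal F^d$, with $(\alpha_F,\beta_F)=(x_F,1-x_F)$;
- **(B)** $\sigma_d\le\sum_{F\in\mathcal F^d}\mu_F$.

Property (A) holds for $d=1$, and nothing changes from $d$ to $d+1$ if $d\notin C$. So let $d\in C$, $d<c$, and write $U,W,B$ for $U_d,W_d,B_d$.

Suppose that $d$ has property (A). Then $x_U\ge x_W$ by Lemma 2. Moreover, $\sigma_d-\beta_W=x_W$ and $\sigma_d-\alpha_U=1-x_U$. If $x_U=x_W\in\Lambda(B)$, then $d+1$ has property (A). In all other cases, $\alpha_B=\beta_B=0$. Then $\sigma_{d+1}=0$ and $\mu_F=0$ for all $F\in\mathcal F^{d+1}$, which gives (B).

Suppose that $d$ has property (B), and let $R=\sum_{F\in\mathcal F^d\setminus\{U,W\}}\mu_F\le0$. If $1\in\Lambda(B)$, then $1\in\Lambda(W)$, and (4) gives $\alpha_B=\sigma_d-\beta_W\le R$. Likewise, $0\in\Lambda(B)$ gives $\beta_B\le R$. If $\Lambda(B)$ has one element, it follows that $\sigma_{d+1}\le R=\mu_B+R$. Otherwise,
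$$\sigma_{d+1}=\min\{\alpha_B,\beta_B\}+\max\{\alpha_B,\beta_B\}\le\mu_B+R.$$
Thus $d+1$ has property (B), which completes the induction.

If $c$ has property (A), then (3a) says $x_{U_c}\ge x_{W_c}$, and (3b) says that some block of the cycle has value 1. Inequality (3c) holds because the packing constraint forces $x(M^c_\ell)=0$. If $c$ has property (B), then (3a) and (3b) follow from (4), and (3c) follows from $\sigma_c\le0$ and $x(Z_\ell)\le1$. □

To select a labeling for a point $x\in[0,1]^n$, we run the recursion with positive parts. Put $s_1=1$, $a_{\{i\}}=x_i$, and $b_{\{i\}}=1-x_i$. For $d=1,\dots,n$, let $s_{d+1}=s_d$ if $d\notin C$, and otherwise let
$$a_{B_d}=(s_d-b_{W_d})^+,\qquad b_{B_d}=(s_d-a_{U_d})^+,\qquad s_{d+1}=a_{B_d}+b_{B_d}. \tag{5}$$
In the convex combination constructed later, $s_c$ will be the total weight of the vectors with critical index at least $c$. The *tests at $c\in[n+1]$* are
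$$s_c\le a_{U_c}+b_{W_c}\quad\text{if }c\in C, \tag{6a}$$
$$s_c\le\sum_{F\in\mathcal F^c_\ell}a_F\quad\text{for covering cycles }\ell, \tag{6b}$$
$$s_c\le1-x(M^c_\ell)\quad\text{for packing cycles }\ell. \tag{6c}$$

**Lemma 13.** *Suppose that (6a) holds at all indices before $c$. Then*

1. *$s_1\ge\dots\ge s_c\ge0$;*
2. *$a_F+b_F\ge s_d$ for $d\le c$ and $F\in\mathcal F^d$;*
3. *$a_{B_d}\le\min\{a_{U_d},a_{W_d}\}$ and $b_{B_d}\le\min\{b_{U_d},b_{W_d}\}$ for $d\in C$, $d<c$.*

*Proof.* All numbers $a_F$, $b_F$, $s_d$ are nonnegative. For $d\in C$ with $d<c$, Test (6a) gives
$$s_{d+1}=\max\{0,\ s_d-b_{W_d},\ s_d-a_{U_d},\ 2s_d-a_{U_d}-b_{W_d}\}\le s_d.$$
For $F\in\mathcal F^d$, the sum $a_F+b_F$ is one of $s_1,\dots,s_d$, which proves Part 2. Part 2 gives $s_d-b_{W_d}\le a_{W_d}$, and (6a) gives $s_d-b_{W_d}\le a_{U_d}$. The bounds on $b_{B_d}$ follow in the same way. □

**Lemma 14.** *Let $x\in[0,1]^n$ satisfy the cardinality constraints. If a test fails, then $x$ violates a labeling inequality.*

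*Proof.* Let $c$ be the first index at which a test fails. All right-hand sides in (6) are nonnegative, so $s_c>0$. For $d\in C$ with $d<c$, put 1 into $\Lambda(B_d)$ if $a_{B_d}>0$, and put 0 into it if $b_{B_d}>0$. This set is nonempty because $s_{d+1}\ge s_c>0$. By Lemma 13(3), $\Lambda$ is a $c$-labeling. By induction, its functions $\alpha,\beta,\sigma$ take the values $a,b,s$ at $x$.

It remains to check the side conditions in (3). If (6a) fails, then $a_{U_c}<s_c$ and $b_{W_c}<s_c$. Lemma 13(2) yields $b_{U_c}>0$ and $a_{W_c}>0$, so $0\in\Lambda(U_c)$ and $1\in\Lambda(W_c)$. If (6b) fails, the same argument gives $0\in\Lambda(F)$ for all $F\in\mathcal F^c_\ell$. □

**Proposition 15.** *If $x\in[0,1]^n$ satisfies the cardinality constraints and passes all tests, then $x\in\mathrm P^{\sim\mathbb 1}_\gamma$.*

*Proof.* Appendix A builds a convex combination, working from the last critical index to the first. □

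**Theorem 16.** *Let $\gamma$ be any permutation without fixed points, and let the relations $\sim_\ell$ be arbitrary. Then $\mathrm P^{\sim\mathbb 1}_\gamma$ is completely described by $0\le x\le\mathbb 1$, the constraints $x(Z_\ell)\sim_\ell1$, and the inequalities (3) of all $c$-labelings, $c\in[n+1]$. Its separation problem can be solved in $\mathcal O(n)$ time. In particular, $\mathrm P^\ge_\gamma$ is described by the box constraints, (3a), and (3b).*

*Proof.* The description follows from Lemmas 12 and 14 and Proposition 15. The covering constraints are the case $c=1$ of (3b).

For separation, check the box and cardinality constraints. These imply (6b) and (6c) at $c=1$. Then evaluate (5) and the tests for increasing $c$, stopping at the first failure. As long as no test has failed, $s_c\le s_{c-1}$. Hence (6b) or (6c) can newly fail at $c$ only for the cycle containing $c-1$, and its right-hand side can be updated in constant time.

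If a test fails, Lemma 14 provides a violated inequality, defined by $\mathcal O(n)$ additions and subtractions. Substituting these definitions in reverse order, each once, yields its coefficient vector in $\mathcal O(n)$ operations. The coefficients are integers with $\mathcal O(n)$ bits. □

**Remark 17.** Exponentially many inequalities are needed in general, even for monotone permutations. Let $\gamma=\prod_{j=1}^r(j,r+j,2r+j)$, and split $x=(u,v,w)$ into three parts of length $r$, so that $\gamma(x)=(w,u,v)$. A binary vector with $v=\mathbb 1$ satisfies the covering constraints, and it is feasible if and only if $u\succeq w$. Hence $\mathrm P^\ge_\gamma$ has the orbisack with $r$ rows as a face. This orbisack has exponentially many facets in $r$ [8, Section 5], and a polytope has at least as many facets as any of its faces.

## 6. Conclusion

For cardinality bound 1, constrained symresacks of all permutations have explicit complete linear descriptions and can be separated in linear time. This settles the question on non-monotone permutations raised in [5]. For arbitrary bounds, optimization time and extension complexity are $\mathcal O(n\kappa\log n)$.

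We do not know whether the latter bound is optimal, and descriptions in the original variables for larger cardinality bounds remain to be found. We have not tested the new inequalities computationally.

## Appendix A. Deferred Proofs

### Proof of Theorem 9

By Lemma 6, the coordinates in $\mathcal D_0$ vanish on $\mathrm P^\le_\gamma$. Let $\delta=n-|\mathcal D_0|$. Put $g_h=\chi(h)$ for $h\in\mathcal A$. For $h\in\mathcal D\setminus\mathcal D_0$, put $g_h=\chi(\{h,\nu(h)\})$ with some $\nu(h)\in N_h$. For every choice of $\nu$, these $\delta$ vectors are feasible and linearly independent. Since 0 is feasible, the affine hull is as claimed. By Theorem 8, it remains to examine the three families of inequalities.

*Packing constraints.* Choose $i\in\mathcal A\cap Z_\ell$ and add $g_i$ to every $g_h$ that vanishes on $Z_\ell$. This gives $\delta$ linearly independent feasible vectors with $x(Z_\ell)=1$. The origin does not satisfy this equation, so the face is a facet.

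*Inequalities (2).* For $j\in\mathcal D_0$, the inequality is an implicit equation. Let $j\in(\mathcal D\setminus\mathcal D_0)\cap Z_\ell$, and choose $\nu(h)\notin N_j$ for all descent points $h\in Z_\ell\setminus D_j$. Every $g_h$ for which (2) is strict then vanishes on $Z_\ell$ and has exactly one 1-entry in $N_j$. Adding $\chi(j)$ to it gives a feasible vector satisfying (2) with equality.

After these modifications, all $\delta$ vectors lie on the face, and together with $\chi(j)$ they span a space of dimension $\delta$. The face contains 0 but not $g_{\nu(j)}$, so it is a facet.

*Nonnegativity.* For $i\in\mathcal D_0$, the inequality is an implicit equation. Let $i\notin\mathcal D_0$. If no $N_j$ equals $\{i\}$, choose $\nu$ to avoid $i$. Then 0 and all $g_h$ with $h\ne i$ satisfy $x_i=0$, so we obtain a facet. If $N_j=\{i\}$, then $x_i=0$ forces $x_j=0$, and the face has dimension at most $\delta-2$. □

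### Proof of Proposition 15

Partitioning constraints define a face of the polytope with the corresponding packing constraints. We may therefore assume that each relation is $\le$ or $\ge$.

We show by downward induction on $c\in[n+1]$ that there is a nonnegative combination $z$ of feasible vectors with critical index at least $c$ whose weights sum to $s_c$ and which has the following properties.

- **(I1)** For every covering cycle $\ell$ and every $F\in\mathcal F^c_\ell$, we have $s_c-b_F\le z_F\le a_F$.
- **(I2)** For every covering cycle $\ell$, we have $\sum_{F\in\mathcal F^c_\ell}z_F=s_c$, or some $F\in\mathcal F^c_\ell$ is *tight*, meaning $z_F=s_c-b_F>0$.
- **(I3)** For every packing cycle $\ell$, we have $z_i\le x_i$ for $i\in Z_\ell$, and $x(Z_\ell)-z(Z_\ell)\le1-s_c$.

For $c=1$, the combination is convex, and (I1) and (I3) give $z=x$. This proves the proposition.

For $c=n+1$, give weight $s_{n+1}$ to the feasible vector that is 1 on covering cycles and 0 on packing cycles. Here $\mathcal F^{n+1}_\ell=\{Z_\ell\}$, so the three properties follow from (6b) and (6c).

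Now let $z'$ be the combination for $c+1$. If $c\notin C$, take $z=z'$. Otherwise, write $U,W,B$ for $U_c,W_c,B_c$, and put $y=s_c-s_{c+1}\ge0$. We define $z=z'+v$ cycle by cycle. On each $Z_\ell$, the vector $v$ will be zero if $y=0$ and will lie in $y\cdot\operatorname{conv}V^c_\ell$ otherwise. By (1), $v$ is then a combination of vectors in $V^c$ of total weight $y$, as required.

**Packing cycles.** Note that $z'$ vanishes on $M^{c+1}_\ell$.

*Case 1: $c\notin Z_\ell$.* Let $M=M^c_\ell=M^{c+1}_\ell$. Put $v=0$ on $M$. On $Z_\ell\setminus M$, choose $0\le v_i\le x_i-z'_i$ such that
$$v(Z_\ell)=\min\{y,\ x(Z_\ell\setminus M)-z'(Z_\ell)\}.$$
This is admissible because $V^c_\ell$ consists of 0 and the unit vectors on $Z_\ell\setminus M$. If the minimum is $y$, then (I3) is inherited from $z'$. Otherwise, $x(Z_\ell)-z(Z_\ell)=x(M)\le1-s_c$ by (6c).

*Case 2: $c\in Z_\ell$.* We first show that $a_F=0$ for every non-singleton block $F\subseteq Z_\ell$. By Lemma 13(3), it suffices to consider $F=B_d$ with $U_d=\{d\}$ and $W_d=\{j\}$. Test (6c) at $d+1$ and the bound $s_{d+1}\ge b_{B_d}\ge s_d-x_d$ give
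$$1\ge s_{d+1}+x_d+x_j\ge s_d+x_j.$$
Hence $a_F=(s_d-1+x_j)^+=0$.

From $s_{c+1}\ge b_B\ge s_c-a_U$ we get $y\le a_U$. So either $y=0$, or $U=\{c\}$ and $y\le x_c$. Thus $v=y\,\chi(c)$ is admissible on $Z_\ell$. Since $z'_c=0$, Property (I3) is preserved.

**Covering cycles.** Every $F\in\mathcal F^c_\ell\setminus\{U,W\}$ also belongs to $\mathcal F^{c+1}_\ell$. For such $F$, define
$$\underline v_F=(s_c-b_F-z'_F)^+,\qquad\overline v_F=\min\{y,\ a_F-z'_F\}.$$
Property (I1) for $z'$ gives $\underline v_F\le y$ and $a_F-z'_F\ge0$. Together with $a_F+b_F\ge s_c$, this shows $\underline v_F\le\overline v_F$. Every value $v_F$ between these bounds lies in $[0,y]$ and yields (I1) for $F$. We also use the following fact.

$(*)$ *If $v_F=\underline v_F$, and if $\underline v_F>0$ or $F$ is tight for $z'$, then $F$ is tight for $z$.*

Indeed, $\underline v_F>0$ gives $z_F=s_c-b_F\ge\underline v_F>0$. If $F$ is tight for $z'$, then $\underline v_F=y$, so $z_F=s_c-b_F\ge z'_F>0$.

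*Case 3: $c\notin Z_\ell$.* All sums in this case range over $\mathcal F^c_\ell$. The convex hull of the nonzero binary vectors is the part of the unit cube with coordinate sum at least 1. So we need $\sum v_F\ge y$, in addition to (I2).

If some block is tight for $z'$, or if $\sum\underline v_F>y$, choose $v_F=\underline v_F$ throughout. Then $\sum v_F\ge y$, and (I2) follows from $(*)$.

Otherwise, $\sum\underline v_F\le y$, and (I2) for $z'$ gives $\sum z'_F=s_{c+1}$. By (6b),
$$\sum\overline v_F\ge\min\Big\{y,\ \sum a_F-s_{c+1}\Big\}=y.$$
We can therefore choose the values $v_F$ within their bounds with sum exactly $y$. Then $\sum z_F=s_c$, which gives (I2).

*Case 4: $c\in Z_\ell$.* Put $v_U=y$, $v_W=0$, and $v_F=\underline v_F$ for the other members of $\mathcal F^c_\ell$. This is admissible because $U$ alone covers the cycle.

Since $a_B+b_B=s_{c+1}$, Property (I1) forces $z'_B=a_B$. Hence $z_U=s_c-b_B$ and $z_W=a_B$. By (5) and Lemma 13(3),
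$$s_c-a_U\le b_B\le b_U,\qquad s_c-b_W\le a_B\le a_W,$$
which is (I1) for $U$ and $W$.

It remains to check (I2). If $a_B>0$, then $a_B=s_c-b_W$, so $W$ is tight for $z$. If $a_B=0$, then $B$ is not tight for $z'$. In that case, either $(*)$ applies to another block of the cycle, or no block of the cycle is tight for $z'$ and all $\underline v_F$ vanish. In the latter situation,
$$\sum_{F\in\mathcal F^c_\ell}z_F=y+\sum_{F\in\mathcal F^{c+1}_\ell}z'_F=y+s_{c+1}=s_c.$$
This establishes (I2) and completes the induction. □

## References

[1] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[2] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars. *Computational Geometry: Algorithms and Applications*, Chapter 10. Springer, 3rd edition, 2008.

[3] J. van Doornmalen and C. Hojny. A unified framework for symmetry handling. arXiv:2211.01295.

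[4] D. Eppstein. Minimum range balanced cuts via dynamic subset sums. *Journal of Algorithms*, 23:375–385, 1997.

[5] C. Hojny. Packing, partitioning, and covering symresacks. *Discrete Applied Mathematics*, 283:689–717, 2020. Statement numbers refer to the manuscript of November 2019.

[6] C. Hojny and M. E. Pfetsch. Polytopes associated with symmetry handling. *Mathematical Programming*, 175:197–240, 2019.

[7] C. Hojny and C. Roy. Computational aspects of lifted cover inequalities for knapsacks with few different weights. arXiv:2412.14919.

[8] V. Kaibel and A. Loos. Finding descriptions of polytopes via extended formulations and liftings. arXiv:1109.0815.

[9] V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114:1–36, 2008.

[10] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

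[11] M. Zuckerberg. Geometric proofs for convex hull defining formulations. *Operations Research Letters*, 44:625–629, 2016.
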